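# Finite Maximal Permissive Sub-specifications in Distributed Bisimilarity Control for Deterministic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of nondeterministic finite automata, each with its own supervisor, whose closed loop must be bisimilar to a deterministic sub-specification of a deterministic global specification. Supervisors may mark states, and nonblocking is not required. A maximal achievable sub-specification may need infinitely many states. We determine which architectures guarantee a finite one, where an architecture prescribes the groups of agents that may share events and leaves private events unrestricted. Suppose that shared events are controllable and that the specification is closed under reordering of independent events. Then the guarantee holds exactly when any two groups are disjoint or nested, and in that case an algorithm enlarges any finite solution to a finite maximal one. If either assumption is dropped, the guarantee holds only when no events are shared. Wherever the guarantee fails, the existence of a finite maximal solution is undecidable.

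## 1. INTRODUCTION

Bisimulation (Milner, 1989) preserves the choices available to a system as well as its strings. This makes it a suitable control objective for nondeterministic discrete event systems (Zhou et al., 2006) and for the top-down design of robot teams (Karimadini and Lin, 2011).

Sun et al. (2012) solved the bisimilarity control problem for one supervisor and a deterministic specification. For a specification that cannot be achieved, they computed the supremal achievable sub-specification. Their motivation was a team of robots with one supervisor per robot, but their supremal construction is centralized. A team generally has several incomparable maximal sub-specifications, and it is unclear whether any of them can be implemented with finite memory.

The same question arises for languages. Willner and Heymann (1991) gave conditions under which local supervisors reproduce the optimal centralized behavior. Overkamp and van Schuppen (2000) characterized maximal decentralized solutions as strong Nash equilibria. Their procedure need not halt, and when it halts it is only guaranteed to give a Nash equilibrium. Lin et al. (2014) showed that a maximal separable sublanguage of a regular language cannot be computed in general. Komenda and Masopust (2015) and Komenda et al. (2016) avoid this obstacle by adding communication or a coordinator. With a nonblocking requirement, decentralized control is undecidable (Tripakis, 2004; Thistle, 2005).

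This paper keeps the architecture fixed and classifies the cases in which a finite maximal solution is guaranteed. As in Sun et al., sub-specifications are deterministic, supervisors may mark states, and nonblocking is not required. There are three contributions.

First, we give a synthesis algorithm for hierarchical architectures of any depth, assuming controllable shared events and a trace-closed specification. Its output is maximal even against nondeterministic infinite-state supervisors, and it can be made to contain any given finite solution.

Second, we show that finite maximal solutions can fail to exist on every non-hierarchical architecture under the same assumptions; this counterexample uses marking. If either assumption is dropped, they can fail to exist as soon as two agents may share events, even without marking.

Third, we show that existence is undecidable in each of these negative cases.

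Section 2 states the problems and the classification. Section 3 translates the problems into languages, and Section 4 gives the algorithm. Sections 5 and 6 contain the counterexamples and the undecidability proof. Section 7 concludes.

## 2. Preliminary and Problem Formulation

### 2.1 Preliminary Results

An automaton is a tuple $H=(X,\Sigma,x_0,\alpha,X_m)$ with $\alpha:X\times\Sigma\to2^X$. It is deterministic if every $\alpha(x,\sigma)$ has at most one element. Its generated and marked languages are $L(H)$ and $L_m(H)$.

A simulation from $H$ to $H'$ is a relation that contains the initial pair, matches each transition of $H$ by an equally labeled transition of $H'$ to a related state, and relates marked states only to marked states. We write $H\prec H'$ if one exists, and $H\cong H'$ if one exists whose inverse is also a simulation. Parallel composition $\|$ synchronizes common events and marks a tuple when all its components are marked.

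**Definition 1** (Sun et al., 2012). The deterministic automaton $F_{syn}(H)$ has the nonempty subsets of $X$ as states and starts in $\{x_0\}$. An event $\sigma$ is defined at $Z$ if it is defined at every $x\in Z$, and it leads to $\bigcup_{x\in Z}\alpha(x,\sigma)$. The state $Z$ is marked if $Z\subseteq X_m$.

A *team* consists of agents $I=\{1,\dots,n\}$ with finite alphabets $\Sigma_i$ whose union is $\Sigma$. The *domain* of an event $\sigma$ is $\{i:\sigma\in\Sigma_i\}$. The event is *private* if its domain is a singleton, and *shared* otherwise.

For $J\subseteq I$, let $P_J$ be the projection onto $\Sigma_J=\bigcup_{i\in J}\Sigma_i$, and write $P_i$ for $P_{\{i\}}$. The projection onto a set $\Delta$ of events is $P_\Delta$. The product of local languages is $\|_iL_i=\bigcap_iP_i^{-1}(L_i)$.

**Definition 2.** Write $s\approx t$ if $P_i(s)=P_i(t)$ for all $i$. A language $L$ is *trace-closed* if it is a union of $\approx$-classes, and *separable* if $L=\|_iP_i(L)$. A *behavior* is a nonempty, prefix-closed, separable language.

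Every behavior is trace-closed. Every product of nonempty prefix-closed local languages is a behavior.

**Definition 3.** An *architecture* is a family $\mathcal A$ of subsets of $I$, each with at least two elements. A team conforms to $\mathcal A$ if the domain of every shared event belongs to $\mathcal A$. The architecture is *hierarchical* if any two of its members are disjoint or nested.

Private events are always allowed. Thus, even in a hierarchical architecture, each agent may know something that no other agent knows.

### 2.2 A Motivating Example

Two robots repeatedly inspect an object and push it together. Robot $i$ uses either its color sensor (private event $c_i$) or its scent sensor (private event $o_i$), and then takes part in the shared push $p$. All events are controllable and no state is marked. The specification forbids a push when the robots have used different sensors.

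Fix any infinite sequence of sensors. Let both supervisors allow all sensing, but enable the $k$-th push only after the $k$-th sensor of the sequence. The resulting behavior is maximal. There are therefore uncountably many maximal behaviors and no supremal one.

Improving one supervisor at a time need not find a maximal behavior. If both supervisors disable $p$, neither can enlarge the closed loop alone.

### 2.3 Problem Formulation

An *instance* over $\mathcal A$ consists of a conforming team, finite and possibly nondeterministic plants $G_i$ over $\Sigma_i$, a set $\Sigma_{uc}$ of uncontrollable events, and a finite deterministic specification $R$ over $\Sigma$. Put $G=\|_iG_i$.

A *local supervisor* $S_i$ is an automaton over $\Sigma_i$ in which every uncontrollable event of $\Sigma_i$ is defined at every state. It may be nondeterministic and infinite.

**Definition 4.** A *solution* is a deterministic, possibly infinite automaton $R'\prec R$ such that $\|_i(G_i\|S_i)\cong R'$ for some local supervisors. It is *maximal* if every solution $R''$ with $R'\prec R''$ satisfies $R''\prec R'$. An instance is *solvable* if it has a solution.

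We consider two customary assumptions; see Willner and Heymann (1991) and Madhusudan and Thiagarajan (2002), respectively.

- **(A1)** Every shared event is controllable.
- **(A2)** The languages $L(R)$ and $L_m(R)$ are trace-closed.

**Problem 1:** On which architectures does every solvable instance have a finite maximal solution?

**Problem 2:** Can such a solution be computed so that it contains a given design?

**Problem 3:** On the other architectures, can its existence be decided?

**Theorem 1.** *Fix an architecture $\mathcal A$.*

*(a) If $\mathcal A$ is hierarchical, an algorithm decides the solvability of any instance satisfying (A1) and (A2). For a solvable instance it returns a finite maximal solution and finite deterministic local supervisors achieving it. Given a finite solution $R_0$, the output can be required to simulate $R_0$.*

*(b) If $\mathcal A=\emptyset$, every solvable instance has a finite maximal solution.*

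*(c) Each of the following classes contains a solvable instance with no finite maximal solution:*

- *(i) the instances satisfying (A1) and (A2), if $\mathcal A$ is not hierarchical;*
- *(ii) the instances satisfying (A2), if $\mathcal A\ne\emptyset$;*
- *(iii) the instances satisfying (A1), if $\mathcal A\ne\emptyset$.*

*In each class it is undecidable whether a solvable instance has a finite maximal solution, even for deterministic plants.*

## 3. Distributed Supervisory Control for Bisimilarity

To treat marking as an event, add a new controllable event $\checkmark$ to every $\Sigma_i$, regardless of the architecture. Put $\widehat L(H)=L(H)\cup L_m(H)\checkmark$. For deterministic automata, $H\prec H'$ is equivalent to $\widehat L(H)\subseteq\widehat L(H')$. Let

$$K=\widehat L(R)\cap\widehat L(F_{syn}(G)).$$

**Definition 5.** A language $L$ is *controllable* if $L\Sigma_{uc}\cap L(G)\subseteq L$. It is *admissible* if it is a controllable behavior contained in $K$.

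The next result adapts Theorem 1 and Proposition 1 of Sun et al. (2012) to teams.

**Proposition 1.** *A deterministic automaton $R'$ is a solution if and only if $\widehat L(R')$ is admissible. For a finite solution, finite deterministic supervisors can be computed.*

**Proof.** Suppose that $R'$ is a solution, and put $S=\|_iS_i$. Then $\widehat L(R')=\|_i\widehat L(G_i\|S_i)$ is a behavior contained in $\widehat L(R)$. It is controllable because no supervisor disables an uncontrollable event.

Fix $s\in L(R')$ and a state $y$ reached by $s$ in $S$. For every state $x$ reached by $s$ in $G$, the pair $(x,y)$ is bisimilar to the unique state $q$ reached by $s$ in $R'$. Hence every event defined at $q$ is defined at $x$, and $x$ is marked if $q$ is. This gives $\widehat L(R')\subseteq K$.

Conversely, let $L=\widehat L(R')$ be admissible. Take a deterministic automaton $H_i$ with $\widehat L(H_i)=P_i(L)$. Form $S_i$ by directing its undefined uncontrollable events to a new unmarked state that has only uncontrollable self-loops. Relate each closed-loop state reached by $s\in L(R')$ to the state reached by $s$ in $R'$.

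If the closed loop continues with $\sigma$, then $s\sigma\in L$. This follows from controllability when $\sigma$ is uncontrollable, and from separability otherwise. If $s\sigma\in L$, the supervisors allow $\sigma$, and $L\subseteq K$ ensures that every plant state reached by $s$ allows it. The same two arguments with $\checkmark$ show that the markings agree. The relation is therefore a bisimulation. ∎

Finite maximal solutions thus correspond to regular maximal admissible languages. The union of a chain of admissible languages is admissible, so every solvable instance has some maximal solution.

We will often use the following consequence of maximality.

**Lemma 1.** *Let $L$ be a maximal admissible language and put $L_i=P_i(L)\Sigma_{uc}^*\cap\widehat L(G_i)$. Then $L=\|_iL_i$. Let $s\in L$ and $s\sigma\in\widehat L(G)$, with $\sigma$ controllable. For each $i$ in the domain of $\sigma$, add $P_i(s\sigma)\Sigma_{uc}^*\cap\widehat L(G_i)$ to $L_i$. If the product remains in $K$, then $s\sigma\in L$.*

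**Proof.** Clearly $L\subseteq\|_iL_i$. The reverse inclusion follows by induction on length, using controllability when the last event is uncontrollable and separability otherwise. The enlarged product is a controllable behavior containing $L$ and $s\sigma$. If it lies in $K$, it equals $L$. ∎

**Proof of Theorem 1(b).** The alphabets are disjoint apart from $\checkmark$, so controllability is a local property. Start with $L_i=\Sigma_{uc}^*\cap L(G_i)$. Solvability gives $\|_iL_i\subseteq K$.

For $i=1,\dots,n$, replace $L_i$ by the supremal prefix-closed controllable sublanguage of

$$\{u\in L(G_i):\ \{u\}\,\|\,(\|_{j\ne i}L_j)\subseteq K\}.$$

Each step preserves regularity (Wonham and Ramadge, 1987), and afterwards no $L_i$ can be enlarged.

If no words $u_i\in L_i$ satisfy $(\|_i\{u_i\})\checkmark\subseteq K$, then $\|_iL_i$ is maximal. Otherwise choose such words and put $E_i=\{u_i\}$. Enlarge $E_1,\dots,E_n$ in turn as far as the conditions $E_i\subseteq L_i$ and $(\|_iE_i)\checkmark\subseteq K$ allow. These sets are regular, and $(\|_iL_i)\cup(\|_iE_i)\checkmark$ is maximal admissible. ∎

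**Remark 1.** Part (b) asserts existence only. The choice of the words $u_i$ is not claimed to be effective.

## 4. A Synthesis Algorithm for Hierarchical Architectures

In this section any two event domains are disjoint or nested. Adding $\checkmark$ preserves this property.

The algorithm selects the behavior that is best in a fixed order of priorities. Each choice in this order depends on all earlier choices, which suggests unbounded memory. We will show that all earlier choices can be reconstructed from any one surviving history of a subteam. A finite automaton can guess such a history.

Let $\Gamma=\bigcap_i\Sigma_i$. If $n\ge2$, choose a set $A$ that is maximal among the singletons and the event domains other than $I$. Put $B=I\setminus A$. Every domain other than $I$ lies in $A$ or in $B$, so $\Sigma_A\cap\Sigma_B=\Gamma$. Both subteams are again hierarchical. We fix such splits recursively, and we fix a linear order on the events.

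Words $u\in\Sigma_A^*$ and $v\in\Sigma_B^*$ with the same projection on $\Gamma$ can be merged. The set $u\|v$ of their merges lies in one $\approx$-class.

The first lemma is related to the properties of acyclic joins studied by Fagin (1983).

**Lemma 2.** *If $L$ is nonempty and separable and $J\subseteq I$, then $P_J(L)=\|_{i\in J}P_i(L)$.*

**Proof.** Only the inclusion from right to left needs proof. We use induction on $n$; the cases $n=1$ and $J=\emptyset$ are trivial. Let $u$ belong to the right-hand side.

Suppose first that $J=A$. Choose $i\in A$ and $s\in L$ with $P_i(s)=P_i(u)$. Then $u$ can be merged with $P_B(s)$, and the merge belongs to $L$. Thus $P_A(L)$ is separable, and likewise $P_B(L)$. The induction hypothesis now covers $J\subseteq A$ and $J\subseteq B$.

If $J$ meets both parts, induction gives $u_A\in P_A(L)$ and $u_B\in P_B(L)$ that agree with $u$ on $\Sigma_{J\cap A}$ and $\Sigma_{J\cap B}$, respectively. Between consecutive events of $\Gamma$, they use disjoint alphabets. We can therefore merge them in an order that extends the order in $u$. The merge belongs to $L$ and projects to $u$. ∎

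In particular, a behavior $L$ equals $P_A(L)\|P_B(L)$, and both factors are behaviors.

A *clock* is a subset $\Delta\subseteq\Gamma$. For $w\in\Delta^*$, the *fiber* of a language $X$ over $w$ is

$$X[w]=\{s\in X:P_\Delta(s)=w\}.$$

A word of $\Gamma^*$ over $w=\delta_1\cdots\delta_k$ has the form $z_0\delta_1z_1\cdots\delta_kz_k$, with *blocks* $z_j\in(\Gamma\setminus\Delta)^*$. Order blocks by length and then alphabetically. Order the words over $w$ lexicographically by $(z_0,\dots,z_k)$. This is a well-order, and a word precedes its proper extensions over $w$.

**Definition 6.** The *rank* $\rho^I_\Delta(X,w)$ is defined recursively.

1. If $n=1$ and $\Delta=\Gamma$, it is $1$ when $w\in X$ and $0$ otherwise.
2. If $n\ge2$ and $\Delta=\Gamma$, it is the pair $\big(\rho^A_\Gamma(P_A(X),w),\ \rho^B_\Gamma(P_B(X),w)\big)$.
3. If $\Delta\ne\Gamma$, it is the family $(\rho^I_\Gamma(X,v))_v$, indexed by the words $v\in\Gamma^*$ over $w$.

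In case 2, $\Gamma$ serves as a clock for each subteam. Pairs and families are compared at their first difference, so ranks are totally ordered. We omit the indices of $\rho$ when they are clear.

**Lemma 3.**

1. *A rank depends only on the fiber, and it is unchanged if the clock events are renamed position by position.*
2. *For behaviors $X$ and $Y$, the inclusion $X[w]\subseteq Y[w]$ implies $\rho(X,w)\le\rho(Y,w)$. Equal ranks imply equal fibers.*
3. *For regular $X$ and $Y$, the set $\{w:\rho(X,w)>\rho(Y,w)\}$ is effectively regular.*

**Proof.** We follow the recursion of Definition 6. Part 1 holds because clock events never occur in the blocks being compared. Part 2 follows from Lemma 2 and the identity $X[w]=P_A(X)[w]\,\|\,P_B(X)[w]$ for the clock $\Gamma$.

For part 3, the first two cases need only projections and Boolean operations. In the third case, let $D^+$ and $D^-$ be the regular sets of words in $\Gamma^*$ at which $X$ has the larger and the smaller rank. Put $D=D^+\cup D^-$. Let $\min D$ contain the least word of each nonempty fiber of $D$. The required set is $P_\Delta(D^+\cap\min D)$.

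Regularity of $\min D$ is a cross-section argument in the style of Eilenberg (1974). Suppose that a deterministic automaton for $D$ has $m$ states. A block of length at least $m$ can be shortened by deleting a loop, which gives a smaller word of $D$ in the same fiber. It therefore suffices to compare words whose blocks are shorter than $m$. There are finitely many such blocks, so a finite automaton can guess a smaller competitor block by block. Complementation within these words gives $\min D$. ∎

**Definition 7.** A behavior $L\subseteq M$ is *optimal in $M$* if the following holds for every behavior $L'\subseteq M$ and every $w\in\Gamma^*$: when $L$ and $L'$ have equal fibers over all proper prefixes of $w$, we have $\rho(L',w)\le\rho(L,w)$.

**Lemma 4.** *An optimal behavior is maximal among the behaviors in $M$. It satisfies the condition of Definition 7 for every clock $\Delta$.*

**Proof.** If $L\subsetneq L'$, a shortest word over which their fibers differ contradicts optimality, by Lemma 3(2).

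Now suppose that the fibers agree over the proper prefixes of $w\in\Delta^*$ but differ over $w$. Take the least $v\in\Gamma^*$ over $w$ at which they differ. Each proper prefix of $v$ either lies over a proper prefix of $w$ or precedes $v$ over $w$. Optimality gives $\rho(L',v)<\rho(L,v)$, and hence $\rho(L',w)<\rho(L,w)$. ∎

For a word $w$ of length $k$, let $w_j$ be its prefix of length $j$. The *profile* of $X$ along $w$ is $(\rho(X,w_0),\dots,\rho(X,w_k))$. Profiles are ordered lexicographically.

**Algorithm 1.** The input is a hierarchical team and a regular trace-closed language $M$ containing $\epsilon$.

*Step 1:* If $n=1$, return the largest prefix-closed subset of $M$.

*Step 2:* Take a complete deterministic automaton for $M$. Choose a finite set $\Theta\subseteq(\Sigma_B\setminus\Gamma)^*$ with one representative of each state transformation induced by such words. In every alphabet, replace $\Gamma$ by $\widetilde\Gamma=\Theta\times\Gamma$. Define morphisms by $\pi(z,\sigma)=\sigma$ and $h(z,\sigma)=z\sigma$, both fixing all other events. Call $\theta\in\widetilde\Gamma^*$ an *annotation* of $\pi(\theta)$.

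*Step 3:* Recursively compute an optimal behavior $U$ of subteam $A$ in

$$M_A=\{u:h(u)\in M\}.$$

*Step 4:* Recursively compute an optimal behavior $V$ of subteam $B$ in

$$M_B=\{v:\ \pi(u)\|\pi(v)\subseteq M\text{ for all }u\in U\text{ with }P_{\widetilde\Gamma}(u)=P_{\widetilde\Gamma}(v)\}.$$

*Step 5:* Put $C=U\|V$. Call $\theta$ *best* if the profile of $C$ along $\theta$ is greatest among the annotations of $\pi(\theta)$. Return

$$L=\bigcup_{\theta\text{ best}}\pi(C[\theta]).$$

An annotation represents one history of subteam $B$. Step 3 optimizes $A$ against this history, and Step 4 optimizes $B$ against the result.

**Theorem 2.** *Algorithm 1 is effective and returns a regular behavior that is optimal in $M$.*

**Proof.** We use induction on $n$. The case $n=1$ is immediate.

*Effectiveness.* The language $M_A$ is an inverse morphic image of $M$. The complement of $M_B$ is

$$P_B\big(P_A^{-1}(U)\setminus\pi^{-1}(M)\big).$$

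Both languages are therefore regular. They are trace-closed because $M$ is. Both contain $\epsilon$; for $M_B$ this follows from $U[\epsilon]\subseteq M_A$. Hence the recursive calls are valid.

To compare two annotations of the same word, use the clock $\Theta\times\Theta\times\Gamma$. Apply Lemma 3(3) to the two inverse images of $C$ obtained by forgetting one of the $\Theta$-components. The pairs of annotations whose first rank difference favors the second then form a regular language. Projection and complementation give the best annotations. Thus $L$ is effectively regular.

*Candidates.* For an annotation $\theta$ of length $k$, put

$$C_\theta=\bigcup_{j\le k}\pi(C[\theta_j]).$$

Every agent sees the clock, so restricting $C$ to the prefixes of $\theta$ and renaming gives a behavior. By Step 4, $C_\theta\subseteq M$. Its profile along $\pi(\theta)$ is that of $C$ along $\theta$.

*Claim. For every behavior $L'\subseteq M$ and every $w\in\Gamma^*$, there is an annotation $\theta$ of $w$ such that the profile of $C_\theta$ along $w$ is at least that of $L'$.*

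Let $m$ be the largest index with $L'[w_m]\ne\emptyset$. By prefix-closure, $P_B(L')$ contains a word

$$y=z_1\sigma_1\cdots z_m\sigma_m,\qquad w_m=\sigma_1\cdots\sigma_m,$$

with no event of $\Gamma$ in any $z_j$. Annotate $\sigma_j$ by the representative of $z_j$, and annotate the rest of $w$ arbitrarily. This defines $\theta$.

Restrict $P_A(L')$ and $P_B(L')$ to the fibers over prefixes of $w$, and annotate their clock events according to $\theta$. By Lemma 2, the results $U'$ and $V'$ are behaviors.

Moreover, $U'\subseteq M_A$. Indeed, let $u\in U'[\theta_j]$, and insert $z_1,\dots,z_j$ immediately before the corresponding clock events of $\pi(u)$. The resulting string is in $L'$, hence in $M$. Replacing these inserted words by their representatives gives $h(u)$ and preserves membership in $M$.

If the two profiles are equal, we are done. Otherwise let $j$ be the first index at which they differ. If $j>m$, the fiber of $L'$ is empty and $C_\theta$ has the larger rank. So assume $j\le m$.

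Before index $j$ the fibers are equal and nonempty. Hence $U$ agrees with $U'$, and $V$ with $V'$, over all proper prefixes of $\theta_j$. Lemma 4 gives

$$\rho(U,\theta_j)\ge\rho(U',\theta_j).\tag{1}$$

In particular, $U[\theta_j]\ne\emptyset$.

We next show that $V[\theta_j]\ne\emptyset$. Let $v$ be $z_1\sigma_1\cdots z_j\sigma_j$ with its clock events annotated. Every $u\in U[\theta_j]$ satisfies $h(u)\in M$. Undoing the replacement by representatives and using trace-closure gives $\pi(u)\|\pi(v)\subseteq M$. Thus $v\in M_B$.

Let $V^-$ be the part of $V$ over the proper prefixes of $\theta_j$. It contains every proper prefix of $v$. Therefore

$$\|_{i\in B}\big(P_i(V^-)\cup\{P_i(v)\}\big)$$

is a behavior. It consists of $V^-$ and the $\approx$-class of $v$, so it lies in $M_B$. Lemma 4 now gives $V[\theta_j]\ne\emptyset$.

Since both fibers are nonempty,

$$\rho(C,\theta_j)=\big(\rho(U,\theta_j),\rho(V,\theta_j)\big).$$

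If (1) is strict, the claim follows. Otherwise $U$ and $U'$ agree over all prefixes of $\theta_j$. The part of $V'$ over these prefixes is then a behavior in $M_B$, so $\rho(V,\theta_j)\ge\rho(V',\theta_j)$. This inequality is strict by the choice of $j$. The claim is proved.

*Optimality.* By the claim, a best annotation of $w$ attains the greatest profile along $w$ among all behaviors in $M$. All best annotations of $w$ give the same fiber, by Lemma 3(2). A prefix of a best annotation is best, because truncating a lexicographically greatest profile gives a greatest profile.

Hence, for a best annotation $\theta$ of $w$, the languages $L$ and $C_\theta$ agree over every prefix of $w$. It follows that $L$ is nonempty, prefix-closed and contained in $M$. It is separable because its fibers are separable and every agent sees $\Gamma$. Finally, it has the greatest profile along every word, so it is optimal. ∎

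It remains to incorporate controllability and the given solution.

**Proof of Theorem 1(a).** The set of states reached by $s$ in $G$ is the product of the sets reached by $P_i(s)$ in the $G_i$. Hence $\widehat L(F_{syn}(G))=\|_i\widehat L(F_{syn}(G_i))$. By (A2), $K$ is trace-closed. So is the regular language

$$M=\{s\in K:\ s\Sigma_{uc}^*\cap L(G)\subseteq K\}.$$

Every admissible language lies in $M$. Conversely, let $L\subseteq M$ be a behavior, and consider the controllable behavior

$$L^+=\|_i\big(P_i(L)\Sigma_{uc}^*\cap\widehat L(G_i)\big)\supseteq L.$$

For $t\in L^+$, write $P_i(t)=u_ie_i$ with $u_i\in P_i(L)$ and $e_i$ uncontrollable. By (A1), the events of each $e_i$ are private. Deleting these occurrences from $t$ leaves a string $s\in L$ with $t\approx se_1\cdots e_n$. If $t$ ends in $\checkmark$, then $t=s$. Otherwise $t\in L(G)$, and the definition of $M$ gives $t\in K$. Thus $L^+$ is admissible.

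Consequently, the instance is solvable exactly when $\epsilon\in M$. The maximal admissible languages are exactly the maximal behaviors in $M$.

Put $F=\widehat L(R_0)$, or $F=\{\epsilon\}$ if no solution is prescribed. Define

$$M_F=\{s:\ \|_i(\{P_i(s)\}\cup P_i(F))\subseteq M\}.$$

This is a trace-closed subset of $M$. It contains every behavior between $F$ and $M$.

To prove that $M_F$ is regular, consider for $J\subseteq I$ the regular trace-closed language

$$Z_J=\{t\notin M:\ P_i(t)\in P_i(F)\text{ for all }i\notin J\}.$$

A string $s$ lies outside $M_F$ exactly when, for some $J$, some $t\in Z_J$ satisfies $P_i(t)=P_i(s)$ for all $i\in J$. Lemma 2, applied to the $\approx$-class of $t$, shows that the complement of $M_F$ is $\bigcup_JP_J^{-1}(P_J(Z_J))$.

Let $L$ be the output of Algorithm 1 on $M_F$, and put $L'=\|_i(P_i(L)\cup P_i(F))$. For $t\in L'$, let $J=\{i:P_i(t)\in P_i(L)\}$. Lemma 2 gives $s\in L$ with $P_J(s)=P_J(t)$. Since $s\in M_F$, we have $t\in M$.

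Thus $F\subseteq L'\subseteq M$, which implies $L'\subseteq M_F$ and then $L'=L$. So $L$ contains $F$. Any larger behavior in $M$ would also lie in $M_F$, so $L$ is maximal in $M$. Proposition 1 supplies the supervisors. ∎

**Remark 2.** Assumption (A2) is used only to obtain a regular trace-closed subset of $\widehat L(G)$ that contains the same behaviors as $K$. Part (a) therefore also covers specifications that forbid given tuples of plant states: take the strings of $\widehat L(F_{syn}(G))$ that cannot end in a forbidden tuple. For fixed $n$ the algorithm takes elementary time, since it performs a bounded number of exponential constructions. We do not claim that this cost is optimal.

**Example 1.** In Section 2.2, take $A=\{1\}$ and order $c_1$ before $o_1$. The annotation $(c_2,p)$ lets robot 1 push only after $c_1$, and Step 4 then lets robot 2 push only after $c_2$. The annotation $(o_2,p)$ does the same for scent. The first has the larger rank, so the algorithm returns the finite maximal solution that always pushes after color sensing.

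## 5. Teams without Finite Maximal Solutions

All plants in this section and the next are deterministic, and $\{\epsilon\}$ is always admissible. Only two or three agents are active. Every other agent has one marked state with self-loops and an alphabet contained in $\Sigma_1$. Such agents affect neither $\approx$ nor the admissible languages, so we omit them.

**Proposition 2.** *Every non-hierarchical architecture has a solvable instance satisfying (A1) and (A2) with no finite maximal solution.*

**Proof.** Choose overlapping, non-nested $D,D'\in\mathcal A$, with $1\in D\cap D'$, $2\in D\setminus D'$ and $3\in D'\setminus D$. All events are controllable. Agent 1 addresses agent 2 by events with domain $D$, and agent 3 by events with domain $D'$.

Agent 1 transmits a word $0^m1^k$, with $m,k\ge1$, and selects positions $p\le m<q\le m+k$. It sends each letter first to agent 2 and then to agent 3. It flags position $p$ for agent 2 and position $q$ for agent 3. Finally, it sends an end event to each.

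Agent 2 guesses $q$ by performing one private event just before receiving the letter at the guessed position. Agent 3 guesses $p$ in the same way. The plants mark complete runs. Let $L(R)=L(G)$, and let $R$ mark the complete runs in which both guesses are right. These languages are regular and trace-closed.

A maximal admissible language $L$ contains $L(G)$, because adding unmarked strings does no harm. Let $E_{m,k}$ be the set of pairs $(p,q)$ whose run is marked in $L$.

Suppose that $E_{m,k}$ contains $(p,q)$ and $(p,q')$ with $q\ne q'$. Using agent 2's word from the second run in the first gives a marked run with a wrong guess. The same argument applies to agent 3. Hence $E_{m,k}$ is a matching between $m$ and $k$ positions. Conversely, any family of matchings is admissible, since each flagged position then determines the corresponding guess.

Thus every $E_{m,k}$ is a maximal matching in a complete bipartite graph. It covers all positions $p$ exactly when $m\le k$.

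If $L$ were regular, the words $0^m1^k$ with a flag at a covered position $p$ would form a regular language. Complementation and erasure of the flag would make $\{0^m1^k:1\le m\le k\}$ regular, which is false. ∎

For two agents we need a different construction. It forces the agents to recall successive letters of inputs that they read long ago. Its two variants use an odd cycle and an infinite chain, which are also the classical obstructions to kernels in directed graphs (Richardson, 1953).

**Proposition 3.** *Every nonempty architecture has two solvable instances without marked states and without a finite maximal solution. One satisfies (A2). In the other, all events are controllable.*

**Proof.** Choose $D\in\mathcal A$ containing agents 1 and 2, and give all shared events the domain $D$. Events are controllable unless stated otherwise.

*The common structure.* Each agent privately chooses a letter of $\mathbb Z_3$, and then both perform a shared tick. This is repeated $N\ge2$ times and closed by a shared end event. The $N$ letters of an agent form its *input*. Each plant stores its first two letters in registers $r,r'$.

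Rounds follow. In each round one agent is the *learner* and the other is the *witness*, and the roles alternate. The learner privately guesses a pair in $\mathbb Z_3^2$. The round ends with a shared event $e_i$, where $i\in\mathbb Z_3$, which each plant allows only if its $r$ equals $i$. The learner then stores its guess in $(r,r')$, and the witness copies $r'$ into $r$.

Let $x$ and $y$ be the inputs of the learner and the witness. A guess is *refuted* if $x\ne y$, at least two letters follow their first difference, and the guess differs from the two letters of $x$ that follow it. The specification can store the information needed for this test during the input phase.

Let $L$ be maximal admissible and fix $N$. For a word $w$ of shared events, the *histories at $w$* of agent $j$ are the words of $P_j(L)$ that project to $w$ and end with its last event. For $t=0,\dots,N-2$, we construct shared words $w^t$ containing $t$ complete rounds and words $p^t\in\mathbb Z_3^t$. Each extends its predecessor, and they have the following properties.

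1. For each agent, the inputs of its histories at $w^t$ are exactly the words of length $N$ that begin with $p^t$.
2. In each such history, $r$ is letter $t+1$ of the input. For the next witness, $r'$ is also letter $t+2$.

Nothing is forbidden in the input phase, so Lemma 1 gives the case $t=0$.

Suppose that the properties hold for some $t\le N-3$. Call a guess *right* if it equals $(x_{t+2},x_{t+3})$, and *wrong* otherwise. When the two agents have different values of $r$, their inputs first differ at position $t+1$. A guess is then refuted exactly when it is wrong.

It suffices to find a round ending in some $e_i$ that is completed with every input beginning with $p^ti$, and only with right guesses. We can then put $p^{t+1}=p^ti$.

*First variant: uncontrollable shared events.* The witness begins with a private event $g$. An uncontrollable shared event $\tau_i$ follows. The learner's plant allows $\tau_i$ if its $r=i$, and the witness's plant allows it if its $r\in\{i-1,i\}$. The guess and $e_i$ come next.

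The specification forbids only a refuted guess made after $\tau_i$ when the witness has $r=i-1$. This condition depends only on the local projections, so (A2) holds.

A shortest forbidden string combines a learner word ending in a guess with a witness word ending in $g\tau_i$. By Lemma 1, $L$ therefore disables no event other than $g$ and guesses.

Consider a witness history at $w^t$ with $r=j$. It can take $g$ if and only if $L$ contains no wrong guess directly after $w^t\tau_{j+1}$. Necessity holds because $\tau_{j+1}$ is uncontrollable, and sufficiency follows from Lemma 1. Thus $g$ is enabled for all witness histories with $r=j$ or for none.

If it is enabled for none, then $w^t\tau_{j+1}$ occurs in $L$. So $g$ must be enabled for $r=j+1$. Any two values in $\mathbb Z_3$ are consecutive, so $g$ is disabled for at most one value.

Choose $i$ such that $g$ is enabled for both $i-1$ and $i$. After $w^t\tau_i$ no wrong guess occurs, and by Lemma 1 every right guess does. All the required inputs then complete the round with $e_i$.

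*Second variant: all events controllable.* The witness performs a private event $a$ some number $k\ge0$ of times. The learner guesses and then performs a private event $b$ some number $l\ge0$ of times. A shared event $f$ follows, and then $e_i$. The witness's plant allows $f$ if $k\equiv r\pmod3$, and the learner's plant allows it if $l+1\equiv r\pmod3$. We forbid

- the event $f$, if $k<l$, or if $k=l$ and the guess is refuted;
- the event $e_i$, if $k>l+1$.

The specification applies these tests only when the private events of the round occur as the guess followed by a word in $(ab)^*(a^*+b^*)$. A finite automaton can do this. Since behaviors are trace-closed, the tests constrain every interleaving.

By Lemma 1, no private event is disabled. Also, $f$ occurs after $w^t$, since a pair with $k=l$ and a right guess could otherwise be added. Let $\mu$ be the least value of $k$ among the witness words that take this $f$.

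When $k=l$, the agents have different values of $r$. Hence the learner words that take $f$ are exactly those allowed by the plant that have $l<\mu$, or have $l=\mu$ and a right guess. The witness word with $k=\mu$ excludes the others, and Lemma 1 includes these. By the same lemma, every witness word with $k=\mu+1$ and the matching value of $r$ takes $f$.

Put $i=(\mu+1)\bmod3$. Among the words that take $f$ and have $r=i$, we have $k\ge\mu+1$ and $l\le\mu$. The event $e_i$ is therefore permitted exactly for $k=\mu+1$ and $l=\mu$. All such pairs are permitted, so Lemma 1 includes all of them. They cover every input beginning with $p^ti$, and their guesses are right.

*Infinite memory.* In either variant, choose for each $t<N-2$ an input that begins with $p^t$ but not with $p^{t+1}$. Agent 1's word for the input phase can then be continued in $P_1(L)$ to a history at $w^t$, but not to one at $w^{t+1}$. These $N-2$ words have pairwise different sets of continuations. Since $N$ is arbitrary, $P_1(L)$ is not regular, and neither is $L$. ∎

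## 6. Undecidability of the Existence of Finite Maximal Solutions

We place a test in front of each counterexample. Finite maximal supervisors will be able to avoid the counterexample exactly when a given machine has a regular inductive invariant. The undecidability of such invariants is folklore; see Barceló et al. (2023) for related results. We include the version that we need.

Halting is undecidable for deterministic two-counter machines started with zero counters (Minsky, 1967). Given such a machine, add counters $d,d'$, which increase by $1$ and $2$ at each machine step. From any machine state, allow a jump to a new state *check* that resets the original counters. In *check*, a step subtracts $(1,2)$ from $(d,d')$ when possible. A configuration is *bad* if its state is *check*, $d=0$ and $d'>0$.

For $N\ge1$, encode a configuration whose counters are at most $N$ by a word of length $N$. Each counter $c$ occupies a track $1^c0^{N-c}$, and every letter carries the control state. A finite automaton reading two encodings of equal length in parallel can recognize a step $z\to z'$.

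An *invariant* is a set of encodings that contains the initial configuration at every length, is closed under these steps, and contains no bad configuration.

**Lemma 5.** *A regular invariant exists if and only if the machine halts.*

**Proof.** If it halts, finitely many configurations are reachable. All satisfy $d'=2d$, and their encodings form a regular invariant.

Otherwise, for every $d$, an invariant contains $(\textit{check},0,0,d,2d)$ at some length. If the invariant is regular and $d$ is large, pumping between positions $d+1$ and $2d$ puts $(\textit{check},0,0,d,2d+k)$ in it for some $k>0$. This configuration leads to a bad one. ∎

**Proof of Theorem 1(c).** Propositions 2 and 3 give the required counterexamples. Let $\mathcal J$ be the one for the class under consideration. We build a new instance with a first phase over fresh controllable events and with unmarked states.

Using private letters and shared ticks, agents 1 and 2 enter pairs $(z,b)$ and $(z',b')$. Here $z,z'$ are encodings of a common length $N$, and $b,b'\in\{0,1,\bot\}$. The shared events *test* and *start* follow. A plant allows *test* only after a well-formed pair. It excludes an initial configuration with $b=0$ and a bad configuration with $b=1$. The specification forbids

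- *test*, if $z=z'$ and $b\ne b'$, or if $z\to z'$, $b=1$ and $b'=0$;
- *start*, unless $b=\bot$ or $b'=\bot$.

After *start*, the plants behave as in $\mathcal J$. The specification of $\mathcal J$ is imposed on the projection to its events. In class (i), agent 1 follows each tick and *start* by a copy addressed to agent 3, which waits for the copy of *start*. The new instance belongs to the same class as $\mathcal J$.

Suppose that a regular invariant $Z$ exists. Enable everything before *test*. Let each agent take *test* exactly for the pairs $(z,1)$ with $z\in Z$ and $(z,0)$ with $z\notin Z$. Never enable *start*. This language is regular and admissible. Any further pair taking *test* would conflict with the other agent's pair for the same $z$, and *start* is forbidden for the existing pairs. Hence the language is maximal.

Conversely, let $L$ be regular and maximal admissible. We first show that *start* never occurs in $L$.

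Suppose that it occurs after $N$ ticks. In class (i), maximality then also enables its copy. Let $T_i$ be the nonempty set of complete first-phase words with $N$ ticks in $P_i(L)$, and put

$$L'=\|_i\{u:\ tu\in P_i(L)\text{ for some }t\in T_i\}.$$

Words chosen from the sets $T_i$ can always be merged, because $N$ determines their shared events. Thus $L'$ is the set of continuations in $L$ of complete first phases with $N$ ticks. It is regular and admissible for $\mathcal J$.

By the choice of $\mathcal J$, there is an admissible $L''\supsetneq L'$. The behavior

$$\|_i\big(P_i(L)\cup T_iP_i(L'')\big)$$

has the same first phases as $L$. Its second phase after $N$ ticks is $L''$, and its other second phases are unchanged. It is admissible and strictly contains $L$, a contradiction.

So *start* never occurs. By Lemma 1, no event before *test* is disabled. The event *test* occurs at every length, since $(z,\bot)$ is compatible with itself. No pair $(z,\bot)$ takes *test* in $L$, since *start* could then be added.

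By maximality, each $(z,\bot)$ must therefore conflict with a pair of the other agent that takes *test*. This pair is $(z,0)$ or $(z,1)$. Both agents thus have a bit for every $z$, and the first rule makes that bit unique and common to them. The encodings with bit $1$ form an invariant, and it is regular because $L$ is.

The new instance therefore has a finite maximal solution exactly when the machine halts. ∎

## 7. Conclusion

We classified the architectures that guarantee finite maximal deterministic sub-specifications in distributed bisimilarity control. With controllable shared events and a trace-closed specification, they are exactly the hierarchical ones, and every finite solution can then be effectively enlarged to a finite maximal one. If either assumption is dropped, only the architecture without shared events keeps the guarantee. In all other cases existence is undecidable.

Proposition 2 uses marking as a decision taken jointly by all agents. Whether some non-hierarchical architectures regain the guarantee under (A1) and (A2) when no state is marked remains open. So does the exact complexity of hierarchical synthesis.
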